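# Safe dual control of quasi-Linear Parameter Varying systems without identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification and constrained control of a nonlinear plant from input-output data, using quasi-Linear Parameter Varying (qLPV) models with a hidden state and a neural scheduling function. The models form a compact, real-analytic family of stable predictors. One of them describes the plant up to a bias $\nu$ and a bounded zero-mean noise with bounded density. We prove that an arbitrarily small random perturbation, added to any feedback that keeps the signals admissible, lets least squares recover this predictor from $n$ samples with error $O(\nu+n^{-1/2})$, uniformly over all admissible signals of all lengths. No identifiability or excitation condition is assumed, and the rate cannot be improved in general. We then design a tube-based dual controller for robustly stabilizable models with small noise and bias. It requires either stable models or an accurate enough initial one, and the true model must admit an invariant tube. With high probability, the plant never violates its constraints, and a constant reference is tracked over $T$ steps with cumulative error $O(\nu T+T^{2/3}\sqrt{\log T})$ in excess of the best tube of a given template for the known model. The controller solves linear programs at each step and nonconvex problems at $O(\log T)$ instants. The constants are not explicit.

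## 1 Introduction

A controller that learns its model online must trust that model at operating points it has not yet visited. Dual control addresses this by choosing inputs that are informative as well as useful [1]. Under constraints, however, only small departures from a safe input are available. The basic question is whether such local probing can certify a nonlinear model over the whole admissible range.

For linear plants, adaptive Model Predictive Control (MPC) can guarantee constraint satisfaction with state feedback [2] and output feedback [3], and safe state-feedback learning with regret $\tilde O(T^{2/3})$ is known [4]. For nonlinear plants, [5] bounds the tracking error and the violation of soft constraints, given noisy state measurements and linearly entering parameters. With a measured state and linearly entering parameters, random perturbations identify analytic systems at rate $n^{-1/2}$ [6]. For nonlinear parameterizations, [7] bounds the error under the distribution of the data, while [8] bounds the parameter error assuming identifiability and a nonsingular Fisher information. Neural state-space models typically violate these two assumptions, because of their symmetries and redundant units.

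Mulagaleti and Bemporad [9] recently proposed a dual MPC scheme for such models that uses only input-output data. It combines a softmax-scheduled qLPV model, a polytopic tube, a bounded input perturbation, and an estimator constrained to keep the tube feasible. Its guarantees concern the model. The authors leave open the convergence of the estimator, constraint satisfaction by the plant, and the loss caused by separating tracking from exploration.

**Contribution.** We address these three questions for compact families of stable predictors with analytic activations, such as the swish units of [9].

- The worst-case distance between two models, over all horizons, is at most a constant times their discrepancy on finitely many signals, which may be taken arbitrarily small (Theorem 1).
- If the plant is within $\nu$ of the class and the noise has bounded support and density, randomly perturbed feedback yields worst-case error $O(\nu+n^{-1/2})$, even at singular parameters (Theorem 2). In the minimax sense, no experiment design gains more than a constant factor (Proposition 1).
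- The estimator constraint of [9] can prevent convergence (Proposition 2). We replace it by a rule that retreats until a new model can take over. Under the stabilizability, small-noise and initialization conditions of Section 4, the plant satisfies its constraints with high probability, and its average tracking error approaches the optimal unperturbed tube up to $O(\nu)$ (Theorem 3).

Theorem 1 uses the finite generation of ideals of analytic germs. This idea goes back to Bautin, and gives uniform Bernstein inequalities for analytic families in a fixed number of variables [10]. Analyticity also underlies exact identification from finitely many experiments [11], Hölder stability of identifiable parameters [12], and sampling results for feedforward networks [13]. The point of Theorem 1 is that its bound is linear, is uniform in the horizon, and controls the memory of the difference of two models relative to the size of that difference. We also borrow block small-ball arguments from [14, 6], least-squares confidence sets and optimism from [15], interpolation between controllers from [16], and epochs with safe transitions from [4].

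**Notation.** We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\|\cdot\|_2$ for the Euclidean norm, and $(s)_+=\max\{s,0\}$. For $S\subset\mathbb R^n$, the set $S^{(a)}$ consists of the points of $\mathbb C^n$ at distance less than $a$ from $S$. The letter $c$ denotes a positive constant that may change between occurrences. It depends only on the model class, the constraints, and the noise constants $\sigma$ and $M$ below, unless stated otherwise.

## 2 Problem Setup

At each time $t\in\mathbb N$, the controller measures the plant output $y_t\in\mathbb R^{n_y}$ and then applies $u_t\in\mathbb R^{n_u}$. The state of the plant and its dimension are unknown. After scaling, the constraints are $u_t\in\mathbb U:=\{\|u\|\le1\}$ and $y_t\in\mathbb Y$, where $\mathbb Y$ is a compact polytope containing $\{\|y\|\le 1\}$.

Let $w_t=(u_t,y_t)$ and $\mathbb W=\mathbb U\times\mathbb Y$, and let $\tau\le\infty$ be the first time at which $w_t\notin\mathbb W$. A *record* is a finite sequence in $\mathbb W$. Thus $\mathbf w_t:=(w_0,\dots,w_{t-1})$ is a record for $t\le\tau$.

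As in [9], the input has two components,
$$u_t=u^{\rm c}_t+\beta_t\xi_t. \tag{1}$$
Here $u^{\rm c}_t$ and $\beta_t\ge0$ are arbitrary measurable functions of the data up to $y_t$. The vector $\xi_t$ is uniform on $\mathbb U$ and independent of everything generated before it. Our aim is to track a reference $y^{\rm r}_t$ while ensuring $\tau=\infty$.

## 3 Modelling

We use the qLPV predictor
$$x^+=f(x,w,\theta):=A(p)x+B(p)u+L(p)(y-Cx),\qquad \hat y=Cx, \tag{2}$$
where $(A(p),B(p),L(p))=\sum_{i=1}^{n_p}p_i(A_i,B_i,L_i)$ and $p=\mathrm{softmax}(\mathcal N(x,w))$. The network $\mathcal N$ has activations that are real-analytic on $\mathbb R$. The parameter $\theta\in\Theta\subset\mathbb R^{n_\theta}$ collects the matrices and the weights, and $C$ is fixed with $\|C\|\le1$. The model of [9] has $L_i=0$. Output injection lets a stable predictor describe an unstable plant.

**Assumption 1.** The set $\Theta$ is compact. There is a compact convex set $\mathbb X\ni0$ with $f(\mathbb X,\mathbb W,\Theta)\subseteq\mathbb X$. For some $m\ge1$, the Jacobian of the $m$-step transition map with respect to the initial state has norm less than one on $\mathbb X\times\mathbb W^m\times\Theta$.

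Fix $R\ge1$ with $\|x\|\le R$ on $\mathbb X$. Let $x(\mathbf w,\theta)$ be the state reached from the origin under the record $\mathbf w$, and put $G_\theta(\mathbf w):=Cx(\mathbf w,\theta)$. Since $f(0,0,\theta)=0$, prefixing a record with zeros does not change this state. We compare models through the pseudometric
$$D(\theta,\theta'):=\sup_{\mathbf w}\|G_\theta(\mathbf w)-G_{\theta'}(\mathbf w)\|, \tag{3}$$
where the supremum is over all records of all lengths. Diameters and nets of subsets of $\Theta$ refer to $D$.

**Assumption 2.** Let $\mathcal F_t$ contain everything generated before $y_t$. There is $\theta^*\in\Theta$ such that, for $t\le\tau$,
$$y_t=G_{\theta^*}(\mathbf w_t)+b_t+v_t. \tag{4}$$
The bias $b_t$ is $\mathcal F_t$-measurable, with $\|b_t\|\le\nu$. Given $\mathcal F_t$, the noise $v_t$ has zero mean, satisfies $\|v_t\|\le\sigma$, and has a density bounded by $M$. The bounds $\nu$ and $\sigma$ are known.

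The bias accounts for unmodelled dynamics. The parameter $\theta^*$ need not be unique, even locally.

### 3.1 Extrapolation from finitely many signals

We first record a standard consequence of contraction. A *complex record* is a finite sequence in $\mathbb W^{(a)}$.

**Lemma 1.** *Under Assumption 1, there are $a,\mu\in(0,1)$ and $g\ge1$ such that, for each length $t$, the map $x(\cdot,\cdot)$ extends holomorphically to $(\mathbb W^{(a)})^t\times\Theta^{(a)}$. These extensions satisfy*
$$\|x(\mathbf w,\theta)\|\le g,\qquad \|x(\mathbf w,\theta)-x(\mathbf w',\theta)\|\le g\mu^n \tag{5}$$
*whenever $\mathbf w$ and $\mathbf w'$ share their last $n$ entries. Moreover, for $\theta,\theta'\in\Theta$ and any record whose last $n$ entries have norm at most $s$,*
$$D(\theta,\theta')\le g\|\theta-\theta'\|,\qquad \|x(\mathbf w,\theta)\|\le g(s+\mu^n). \tag{6}$$

*Proof.* Let $\Phi_j$ be the $j$-step transition map, which is real-analytic. By compactness, there are $a_0\in(0,1)$ and $\lambda_0\in(0,1)$ such that each $\Phi_j$, $j\le m$, is holomorphic with bounded first derivatives on $(\mathbb X\times\mathbb W^j\times\Theta)^{(a_0)}$, and $\|\partial_x\Phi_m\|\le\lambda_0$ there.

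Take $a\le a_0$, signals in $\mathbb W^{(a)}$, and $\theta\in\Theta^{(a)}$. Comparison with the nearest points of $\mathbb X$, $\mathbb W$ and $\Theta$ shows that $\Phi_m$ sends $\mathbb X^{(a_0)}$ to within $\lambda_0a_0+ca$ of $\mathbb X$, and that each $\Phi_j$ sends the origin to within $ca$ of $\mathbb X$. Choose $a$ with $ca<(1-\lambda_0)a_0$. Then $\Phi_m$ is a $\lambda_0$-contraction of the convex set $\mathbb X^{(a_0)}$ into itself.

Split a complex record into an initial block shorter than $m$, followed by blocks of length $m$. Composing the corresponding maps gives a holomorphic extension with values in $\mathbb X^{(a_0)}$. Records sharing their last $n$ entries share their last $\lfloor n/m\rfloor$ blocks, which proves (5).

Schwarz's lemma for $\zeta\mapsto G_{\theta+\zeta(\theta'-\theta)}(\mathbf w)-G_\theta(\mathbf w)$ gives $D(\theta,\theta')\le 2g\|\theta-\theta'\|/a$ when $\|\theta-\theta'\|<a$. Otherwise this bound follows from (5). If $\mathbf w'$ consists of the last $n$ entries of $\mathbf w$, the same argument for $\zeta\mapsto x(\zeta\mathbf w',\theta)$ gives $\|x(\mathbf w',\theta)\|\le gs/a$. Using (5) and enlarging $g$ yields (6). $\square$

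By (5), the difference of two models is bounded and has fading memory. The next result shows that both properties survive division by the size of the difference, however small that size is.

**Theorem 1.** *Let Assumption 1 hold, and let $\mathbb W_0\subseteq\mathbb W$ have nonempty interior. There are $\Gamma\ge1$ and records $\mathbf w^1,\dots,\mathbf w^J$ with entries in $\mathbb W_0$ with the following property. For all $\theta,\theta'\in\Theta$, the function $h=G_\theta-G_{\theta'}$ and the number $[h]:=\max_j\|h(\mathbf w^j)\|$ satisfy*
$$\|h(\mathbf w)\|\le\Gamma[h],\qquad \|h(\mathbf w)-h(\mathbf w')\|\le\Gamma\mu^n[h] \tag{7}$$
*for all $n\ge0$ and all complex records $\mathbf w,\mathbf w'$ sharing their last $n$ entries. In particular, $[h]\le D(\theta,\theta')\le\Gamma[h]$.*

*Proof.* Fix $\omega_0\in\Theta^2$. Let $H$ be the Banach space of bounded holomorphic functions of $\omega=(\theta,\theta')$ on the polydisc $\|\omega-\omega_0\|<a$. For a complex record $\mathbf w$ and an output index $i$, let $\psi_{\mathbf w,i}\in H$ be the $i$-th component of $G_\theta(\mathbf w)-G_{\theta'}(\mathbf w)$.

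The ring of holomorphic germs at $\omega_0$ is a Noetherian local ring [17, Ch. VI]. Let $\mathcal I$ be the ideal generated by those $\psi_{\mathbf w,i}$ whose records have entries in $\mathbb W_0$. Finitely many of them, say $\psi_1,\dots,\psi_{J_0}$, generate $\mathcal I$. Let $E\subseteq H$ be the subspace of functions whose germs lie in $\mathcal I$.

We first show that $E$ is closed and contains every $\psi_{\mathbf w,i}$. Krull's intersection theorem [18, Ch. 10] gives $\mathcal I=\bigcap_q(\mathcal I+\mathfrak m^q)$, where $\mathfrak m$ is the maximal ideal. Membership in $\mathcal I+\mathfrak m^q$ is a linear condition on the Taylor coefficients of order less than $q$. Hence $E$ is the common kernel of a family of continuous linear functionals, each involving finitely many Taylor coefficients, and so $E$ is closed. For any such functional $\ell$ and any length $t$, the map $\mathbf w\mapsto\ell(\psi_{\mathbf w,i})$ is holomorphic on the convex set $(\mathbb W^{(a)})^t$. It vanishes on $\mathbb W_0^t$, which contains a real open set, so it vanishes identically. Thus $\psi_{\mathbf w,i}\in E$.

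Next, for integers $l>1/a$, define
$$E_l:=\Big\{\psi\in E:\ |\psi(\omega)|\le l\max_{j\le J_0}|\psi_j(\omega)|\ \text{ whenever }\|\omega-\omega_0\|<1/l\Big\}.$$
These sets are closed, convex and symmetric. They cover $E$, because each $\psi\in E$ is, near $\omega_0$, a combination of the $\psi_j$ with bounded holomorphic coefficients. By Baire's theorem, some $E_l$ has nonempty interior in $E$, and therefore contains a ball of $E$ centred at zero. Hence there is $\Gamma_0$ such that
$$|\psi(\omega)|\le\Gamma_0\|\psi\|_H\max_{j\le J_0}|\psi_j(\omega)|\qquad\text{for all }\psi\in E,\ \|\omega-\omega_0\|<1/l.$$

Apply this inequality to $\psi_{\mathbf w,i}$ and to $\psi_{\mathbf w,i}-\psi_{\mathbf w',i}$. By (5), their norms are at most $2g$ and $2g\mu^n$, which gives (7) near $\omega_0$. Finally, cover $\Theta^2$ by finitely many such neighbourhoods and collect their records. $\square$

By Theorem 1, $D$ is equivalent to the distance between the vectors $(G_\theta(\mathbf w^j))_{j\le J}\in\mathbb R^{Jn_y}$. A volume argument then shows that, for $s>0$ and $\rho\in(0,1]$, every subset of $\Theta$ of diameter at most $4s$ contains a $\rho s$-net with at most
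$$(c/\rho)^{Jn_y} \tag{8}$$
points. From now on we take $\mathbb W_0=\mathbb W$.

### 3.2 State and parameter estimation

The state estimate associated with $\theta$ is $x_t(\theta):=x(\mathbf w_t,\theta)$. Define
$$\Delta_t(\theta):=G_{\theta^*}(\mathbf w_t)-G_\theta(\mathbf w_t)\quad\text{for }t\le\tau,$$
and set $\Delta_t=v_t=0$ for $t>\tau$. The following lemma takes the place of a persistence-of-excitation hypothesis.

**Lemma 2.** *Under Assumptions 1 and 2, there are integers $N,k\ge1$ and $c_0\in(0,1]$ such that, for every input law (1), $\beta\in(0,1]$, $\theta\in\Theta$ and $t\in\mathbb N$,*
$$\mathbb P\Big(t+N\le\tau,\ \ \beta_t,\dots,\beta_{t+N-1}\ge\beta,\ \ \|\Delta_{t+N}(\theta)\|<c_0\beta^kD(\theta,\theta^*)\ \Big|\ \mathcal F_t\Big)\le\tfrac14. \tag{9}$$

*Proof.* Choose $N$ with $\Gamma\mu^N\le1/4$, and put $d=N(n_u+n_y)$. Let $\mathcal H$ be the set of holomorphic functions $\varphi$ on $(\mathbb W^{(a)})^N$ that are bounded by $\Gamma$, are real on $\mathbb W^N$, and satisfy $\max_{\mathbb W^N}|\varphi|\ge1/2$.

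We may assume that $t\le\tau$ and $D:=D(\theta,\theta^*)>0$. Let $h=G_{\theta^*}-G_\theta$. Some component $h_i$ has modulus at least $3D/4$ on some record, which we may take of length at least $N$. By (7), replacing all but the last $N$ entries of that record by $\mathbf w_t$ changes the value by at most $D/4$. Hence $\varphi(z):=h_i(\mathbf w_t,z)/D$ belongs to $\mathcal H$, whatever the past $\mathbf w_t$.

We now bound the sublevel sets of functions in $\mathcal H$. There is $k_0\ge1$ such that each $\varphi\in\mathcal H$ has, at each point of $\mathbb W^N$, a Taylor coefficient of order at most $k_0$ and modulus at least $1/k_0$. Otherwise, Montel's theorem would give a limit function in $\mathcal H$ whose Taylor series vanishes at some point, contradicting the identity theorem.

For $s\le a/2$, cover $\mathbb W^N$ by at most $cs^{-d}$ cubes $z+s[-1,1]^d$ with $z\in\mathbb W^N$. On each cube, Cauchy's estimates give $|\varphi(z+s\zeta)-P(\zeta)|\le cs^{k_0+1}$, where $P$ is the real Taylor polynomial of degree $k_0$ in $\zeta$. By the choice of $k_0$, we have $\max_{[-1,1]^d}|P|\ge s^{k_0}/c$. The Brudnyi–Ganzburg inequality [19] states that
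$$\max_V|P|\le\big(4d\,\mathrm{vol}\,V/\mathrm{vol}\,V'\big)^{k_0}\sup_{V'}|P|$$
for every convex body $V\subset\mathbb R^d$ and every subset $V'$ of positive volume. Thus $|\varphi|\le s^{k_0+1}$ holds on a fraction at most $cs^{1/k_0}$ of each cube, and
$$\mathrm{vol}\{z\in\mathbb W^N:|\varphi(z)|\le s^{k_0+1}\}\le cs^{1/k_0}.$$

Up to time $\tau$, each output has conditional density at most $M$. Each input with amplitude at least $\beta$ has conditional density at most $(2\beta)^{-n_u}$. By successive conditioning, the probability that all $N$ amplitudes are at least $\beta$ and $(w_t,\dots,w_{t+N-1})$ lies in the above sublevel set is at most $c\beta^{-n_uN}s^{1/k_0}$. Taking $s=c_1\beta^{n_uNk_0}$ with $c_1$ small proves (9), with $k=n_uNk_0(k_0+1)$. $\square$

Let $I$ be a deterministic interval of $n$ time instants, with $n\ge2$ even, and let $\delta\in(0,1)$. By (6), $\Theta$ has a $1/n$-net with $\mathsf N_n\le(cn)^{n_\theta}$ points. Define the loss and the confidence set
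$$S(\theta):=\sum_{t\in I}\|y_t-Cx_t(\theta)\|_2^2,\qquad \mathcal C(I,\delta):=\Big\{\theta\in\Theta:S(\theta)\le\min_\Theta S+\gamma\Big\}, \tag{10}$$
where $\gamma:=n_y\big(4n\nu^2+8\sigma^2\log(3\mathsf N_n/\delta)+R+2\sigma\big)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\beta\in(0,1]$ and any input law (1). With probability at least $1-\delta$, the following statements hold.*

*(a) If $\max I\le\tau$, then $\theta^*\in\mathcal C(I,\delta)$.*

*(b) If, in addition, $\beta_t\ge\beta$ on the second half of $I$, then*
$$\operatorname{diam}\mathcal C(I,\delta)\le c\beta^{-k}\Big(\nu+\sqrt{\log(n/\delta)/n}\Big), \tag{11}$$
*and every minimizer $\hat\theta$ of $S$ over $\Theta$ satisfies*
$$D(\hat\theta,\theta^*)\le c\beta^{-4k}\Big(\nu+\sqrt{\log(2/\delta)/n}\Big). \tag{12}$$

*Proof.* Put $Q(\theta)=\sum_{t\in I}\|\Delta_t(\theta)\|_2^2$ and $Z(\theta)=\sum_{t\in I}\Delta_t(\theta)^\top v_t$. If $\max I\le\tau$, then (4) and the inequality $2|\Delta^\top b|\le\|\Delta\|_2^2/4+4\|b\|_2^2$ give
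$$S(\theta)-S(\theta^*)\ge\tfrac34Q(\theta)+2Z(\theta)-4n_yn\nu^2. \tag{13}$$
We use three events, each failing with probability at most $\delta/3$.

*Coverage.* By Hoeffding's lemma and successive conditioning, $\mathbb E\exp(-sZ-s^2n_y\sigma^2Q/2)\le1$ for each fixed $\theta$ and $s$. Take $s=1/(4n_y\sigma^2)$. Markov's inequality and a union bound give
$$Q/4+2Z\ge-8n_y\sigma^2\log(3\mathsf N_n/\delta)$$
on the whole $1/n$-net. Moving $\theta$ by $1/n$ in $D$ changes the left side by at most $n_y(R+2\sigma)$. By (13), therefore, $S(\theta)-S(\theta^*)\ge Q(\theta)/2-\gamma$ on $\Theta$. This proves (a), and shows that $Q\le4\gamma$ on $\mathcal C(I,\delta)$.

*Excitation.* We may assume $n\ge c_2\log(2/(\beta\delta))$ for a large constant $c_2$. Otherwise (11) and (12) follow from $D\le2R$ and $\log(2/(\beta\delta))\le c\beta^{-2}\log(2/\delta)$.

Put $\rho=c_0\beta^k$, and consider the shells $\{s\le D(\theta,\theta^*)<2s\}$ with $s=2^l/n$, $l\ge0$. At most $c\log n$ of them are nonempty. By (8), each contains a $\rho s/2$-net with at most $(c/\rho)^{Jn_y}$ points.

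The second half of $I$ contains $q=\lfloor(n/2-1)/N\rfloor$ consecutive windows of length $N$, each followed by a time in $I$. Fix a net point. By Lemma 2 and the Azuma–Hoeffding inequality, the event in (9) occurs for at least $q/2$ of these windows with probability at most $e^{-q/8}$. For large $c_2$, the sum of these probabilities over all net points is at most $\delta/3$.

Outside this exceptional event, and under the conditions of (b), every $\theta$ in a shell satisfies $\|\Delta_t(\theta)\|\ge\rho s/2\ge\rho D(\theta,\theta^*)/4$ for at least $q/2$ times in $I$. Hence
$$n\beta^{2k}D(\theta,\theta^*)^2\le c\,Q(\theta)\qquad\text{whenever }D(\theta,\theta^*)\ge1/n. \tag{14}$$
Together with $Q\le4\gamma\le c(n\nu^2+\log(n/\delta))$, this proves (11).

*Removal of the logarithm.* By the Azuma–Hoeffding inequality, $Z(\theta)-Z(\theta')$ is sub-Gaussian with parameter $c\sqrt nD(\theta,\theta')$. Dudley's inequality [20, Thm. 8.1.6] then bounds the oscillation of $Z$ on a set $\mathcal T$, with probability at least $1-2e^{-\chi^2}$, by
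$$c\sqrt n\Big(\int_0^\infty\!\sqrt{\log\mathsf N(\mathcal T,\epsilon)}\,d\epsilon+\chi\operatorname{diam}\mathcal T\Big),$$
where $\mathsf N(\mathcal T,\epsilon)$ is the covering number. For the ball of radius $s$ about $\theta^*$, this is at most $c\sqrt n\,s(1+\chi)$ by (8).

Apply this with $s=2^l/\sqrt n$ and $\chi^2=\log(6\cdot2^l/\delta)$ for all $l\ge1$. Since $Z(\theta^*)=0$, we obtain $|Z(\theta)|\le cz\big(\sqrt z+\sqrt{\log(2/\delta)}\big)$ whenever $z:=\sqrt nD(\theta,\theta^*)>1$. At $\theta=\hat\theta$, the left side of (13) is nonpositive. So either $z\le1$, or (14) gives
$$\beta^{2k}z^2\le c\Big(n\nu^2+z^{3/2}+z\sqrt{\log(2/\delta)}\Big).$$
Both cases imply (12). $\square$

**Remark 1.** These proofs use the structure of (2) only through the analyticity of $f$ and the identity $f(0,0,\theta)=0$. Theorems 1 and 2 therefore apply to every state-space predictor with these two properties that satisfies Assumptions 1 and 2.

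A standard two-point argument shows that (12) has the best possible order.

**Proposition 1.** *Let Assumption 1 hold, with $\Theta$ connected and $\operatorname{diam}\Theta>0$. Fix an admissible density for i.i.d. noise whose square root is Lipschitz. There is $c_3>0$ such that, for every causal input law and every predictor $\hat G$ computed from the first $n$ samples, some plant and some $\theta^*$ satisfying Assumption 2 give*
$$\mathbb P\Big(\sup_{\mathbf w}\|\hat G(\mathbf w)-G_{\theta^*}(\mathbf w)\|\ge c_3\min\{1,\nu+n^{-1/2}\}\Big)\ge\tfrac14.$$

*Proof.* For small $c_4\le1$, connectedness provides $\theta,\theta'$ with $D:=D(\theta,\theta')=c_4\min\{1,\max\{\nu,n^{-1/2}\}\}$. If $\nu\ge n^{-1/2}$, the single plant $y_t=G_\theta(\mathbf w_t)+v_t$ satisfies (4) for both parameters.

Otherwise, take the two unbiased plants, with zero output after $\tau$. Their conditional output laws have Hellinger affinity at least $1-cD^2$, where $c$ depends on the density. The laws of $n$ samples thus have affinity at least $1-cc_4^2$, and total variation distance at most $1/2$ for small $c_4$.

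In both cases, $\hat G$ cannot be at distance less than $D/2$ from both models. The two error probabilities therefore sum to at least $1/2$. $\square$

## 4 Dual control

The scheme of [9] obtains recursive feasibility by restricting the estimate to models for which the previous tube remains valid. This restriction is incompatible with Theorem 2.

**Proposition 2.** *Run the scheme of [9] with a positive perturbation bound, and suppose that the rows of $C$ are among the rows of its template matrix $F$, as in the example of [9]. For every estimator satisfying [9, (29)], and every $t$,*
$$D(\hat\theta_t,\theta^*)\ge\max_{u\in\mathbb U}\|G_{\theta^*}((u,0))\|-\max_i\|CB_i(\hat\theta_0)\|.$$

*Proof.* By [9, (20) and (29)], the quantity $\max_i\|F_lB_i(\hat\theta_t)\|$ is nonincreasing for each row $F_l$ of $F$. Hence so is $\max_i\|CB_i(\hat\theta_t)\|$. This number bounds the response $CB(p)u$ of the estimated model to the one-entry record $(u,0)$. $\square$

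For instance, if a linear initial model underestimates $\|CB\|$ for a linear plant, the error persists forever. We therefore leave the estimator free, and let the controller move to a state at which the new model can be used. In this section, $c$ may also depend on the design parameters, including $\beta$.

### 4.1 Configuration-constrained tubes

**Assumption 3.** For each $\theta\in\Theta$, there are a gain $K$ and a polytopic norm $|\cdot|$ in which all matrices $A_i+B_iK$ are strict contractions.

By compactness, finitely many pairs $(K,|\cdot|)$ suffice, with a common contraction factor $\lambda<1$. We assign one pair to each $\theta$. After scaling the norms, there is $\kappa\ge1$ such that, for all models,
$$\|Cx\|,\|Kx\|\le|x|\le\kappa\|x\|,\qquad |B_iu|\le\kappa\|u\|,\qquad|L_iy|\le\kappa\|y\|. \tag{15}$$
With $g$ as in (6), define
$$\sigma_0:=\frac{1-\lambda}{20\kappa^2g},\qquad\eta:=\frac{1-\lambda}{4\kappa R+2}. \tag{16}$$

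Following [9, 21], fix a template $X(z,s)=\{x:F(x-z)\le s\}$, a polyhedral cone $\mathcal E$, and matrices $V_j$ such that $X(z,s)$ is the convex hull of the points $x^j=z+V_js$ whenever $s\in\mathcal E$. For $\|y^{\rm r}\|\le R$, the best robust control invariant set of a model is found from the linear program
$$\begin{aligned}r(\theta,y^{\rm r}):=\min_{z,\ s\in\mathcal E,\ u^j\in\mathbb U}\ &\max_j\|Cx^j-y^{\rm r}\|\\ \text{s.t. }\ &A_ix^j+B_iu^j+L_iv\in X(z,s),\\ &Cx^j+v\in\mathbb Y,\quad\|x^j\|\le R,\qquad\forall i,j,\ \forall\|v\|\le\sigma.\end{aligned} \tag{17}$$
We set $r=\infty$ if (17) is infeasible. The feasible tuples $(\theta,x^j,u^j)$ form a compact set, so $r(\cdot,y^{\rm r})$ attains its minimum on each nonempty compact subset of $\Theta$. Our benchmark is
$$r^*(y^{\rm r}):=\min\{r(\theta,y^{\rm r}):\theta\in\Theta,\ D(\theta,\theta^*)=0\}.$$
It is the error certified by the best realization of the true predictor, with no allowance for bias, learning or exploration.

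**Assumption 4.** We have $\sigma\le\sigma_0$, Problem (17) is feasible for $\theta^*$, and one of the following holds:

(i) a model $\theta_0\in\Theta$ with $\nu+D(\theta_0,\theta^*)\le\sigma_0/2$ is known;

(ii) $K=0$ for every model, and $\nu\le\sigma_0/2$.

Case (ii) places no limit on the initial uncertainty within $\Theta$. In that case we put $\theta_0:=\theta^*$. The controller uses $\theta_0$ only through $Kx_t(\theta_0)$, which is then zero.

A *mode* is a tuple $\mathsf m=(\theta,\varepsilon,\beta_{\mathsf m},y^{\rm r})$, with $\varepsilon>0$ and $\beta_{\mathsf m}\ge0$, together with an optimizer of (17). It is *valid* if $\nu+D(\theta,\theta^*)\le\varepsilon$. Put $\alpha_{\mathsf m}:=(\beta_{\mathsf m}+\varepsilon)/\sigma_0$. The tube of the mode interpolates between its invariant set and a ball around the origin, through the linear constraints
$$x_t(\theta)=\sum_j\pi_jx^j+e,\qquad\pi\ge0,\quad\sum_j\pi_j=1-\alpha,\quad|e|\le\frac\alpha2,\quad\alpha_{\mathsf m}\le\alpha\le1 \tag{18}$$
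in the variables $(\alpha,\pi,e)$. The associated input is
$$u_t=\sum_j\pi_ju^j+Ke+\beta_{\mathsf m}\xi_t. \tag{19}$$
Minimizing $\alpha$ tracks the reference, while maximizing it retreats towards the origin.

### 4.2 Recursive feasibility

**Lemma 3.** *Let Assumptions 1–3 hold with $\sigma\le\sigma_0$. Suppose that $t\le\tau$, that $(\alpha,\pi,e)$ satisfies (18) for a valid mode, and that (19) is applied. Then $w_t\in\mathbb W$ and*
$$\|y_t-v_t-y^{\rm r}\|\le r(\theta,y^{\rm r})+(R+1)\alpha. \tag{20}$$
*Moreover, every $\alpha'\in[\alpha_{\mathsf m},1]$ with $|\alpha'-\alpha|\le\eta\alpha$ is feasible in (18) at time $t+1$.*

*Proof.* Write $\sum_j\pi_j(x^j,u^j)=(1-\alpha)(\bar x,\bar u)$, where $(\bar x,\bar u)$ is a convex combination of the vertex pairs, chosen arbitrarily if $\alpha=1$. Validity gives $y_t=Cx_t(\theta)+v_t+d_t$ with $\|d_t\|\le\varepsilon$. Also, $\beta_{\mathsf m}+\varepsilon\le\sigma_0\alpha$ and $\sigma_0\le1/20$.

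By (15), $\|u_t\|\le(1-\alpha)+\alpha/2+\sigma_0\alpha\le1$. The output is the convex combination
$$y_t=(1-\alpha)(C\bar x+v_t)+\alpha\Big(v_t+\frac{Ce+d_t}\alpha\Big).$$
The first point lies in $\mathbb Y$ by (17), and the second has norm at most $1/2+2\sigma_0\le1$. Hence $y_t\in\mathbb Y$. The identity
$$y_t-v_t-y^{\rm r}=(1-\alpha)(C\bar x-y^{\rm r})-\alpha y^{\rm r}+Ce+d_t$$
gives (20).

Let $p$ be the scheduling vector of the model at time $t$. Then $x_{t+1}(\theta)=(1-\alpha)\bar x^++e^+$, where
$$\begin{aligned}\bar x^+&=A(p)\bar x+B(p)\bar u+L(p)v_t,\\ e^+&=(A(p)+B(p)K)e+\beta_{\mathsf m}B(p)\xi_t+L(p)(\alpha v_t+d_t).\end{aligned}$$
Since $p$ lies in the simplex, (17) gives $\bar x^+\in X(z,s)$, and (15)–(16) give
$$|e^+|\le\frac{\lambda\alpha}2+2\kappa\sigma_0\alpha\le\frac\alpha2-\frac{(1-\lambda)\alpha}4.$$
Finally, $x_{t+1}(\theta)=(1-\alpha')\bar x^++e'$ with $e'=e^++(\alpha'-\alpha)\bar x^+$. By the definition of $\eta$,
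$$|e'|\le|e^+|+\eta\alpha\kappa R\le\frac{(1-\eta)\alpha}2\le\frac{\alpha'}2.\qquad\square$$

Two models that are close in $D$ may have unrelated states and tubes. The next lemma shows that a retreat nevertheless makes a change of model feasible. We say that the controller *idles* with $\theta$ if it applies $u_t=Kx_t(\theta)+\beta_t\xi_t$ with $\beta_t\le\sigma_0/2$. This is the form of (19) when $\alpha=1$.

**Lemma 4.** *Let Assumptions 1–3 hold with $\sigma\le\sigma_0$. There is $N_0$ with the following property. Suppose that $t\le\tau$, $\nu+D(\theta,\theta^*)\le\sigma_0/2$ and $|x_t(\theta)|\le1/2$, and that the controller idles with $\theta$ at times $t,\dots,t'-1$. Then $t'\le\tau$. If $t'\ge t+N_0$, then (18) is feasible at time $t'$ for every mode with $\alpha_{\mathsf m}\le1$.*

*Proof.* While the controller idles and $s\le\tau$,
$$\|w_s\|\le|x_s(\theta)|+2\sigma_0,\qquad|x_{s+1}(\theta)|\le\lambda|x_s(\theta)|+2\kappa\sigma_0.$$
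By induction, $|x_s(\theta)|\le1/2$ and $w_s\in\mathbb W$. After a fixed number of steps, $|x_s(\theta)|\le3\kappa\sigma_0/(1-\lambda)$, and hence
$$\|w_s\|\le\frac{5\kappa\sigma_0}{1-\lambda}=\frac1{4\kappa g}.$$
After $n$ further steps, (6) and (15) show that the state of any model has size at most $1/4+\kappa g\mu^n$ in that model's own norm. For a fixed large $n$, this is at most $1/2$, so $\alpha=1$ is feasible. $\square$

### 4.3 Active exploration and closed-loop performance

Fix $\beta\in(0,\sigma_0/2]$ and $\delta\in(0,1)$. Exploration is requested on the intervals $I_j=\{8^j,\dots,8^j+4^j-1\}$, $j\ge1$. Let $j(t)$ be the number of these intervals with $\max I_j<t$. Starting from $\mathcal C_0=\Theta$, define
$$\mathcal C_j:=\mathcal C_{j-1}\cap\mathcal C(I_j,2^{-j}\delta),\qquad\varepsilon_j:=\nu+\operatorname{diam}\mathcal C_j+2^{-j}.$$

The *requested mode* at time $t$ has reference $y^{\rm r}_t$, error bound $\varepsilon_{j(t)}$, and a model minimizing $r(\cdot,y^{\rm r}_t)$ over $\mathcal C_{j(t)}$. Its amplitude is $\beta$ if $t\in\bigcup_jI_j$, and zero otherwise. The model and its invariant set are recomputed only when $j(t)$ or the reference changes. Initially no mode is *active*. At each time, the controller proceeds as follows.

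1. If $\varepsilon_{j(t)}\le\sigma_0/2$ and (18) is feasible for the requested mode, make that mode active.
2. If the active mode is the requested one, minimize $\alpha$ subject to (18) and apply (19).
3. If another mode is active, maximize $\alpha$ subject to (18) for that mode and apply (19).
4. If no mode is active, idle with $\theta_0$ and amplitude $\beta$.

Ties are broken measurably. To define the scheme on all outcomes, we apply zero input forever if a constraint has been violated or a required optimizer does not exist.

**Theorem 3.** *Let Assumptions 1–4 hold, and let $\|y^{\rm r}_t\|\le R$ for all $t$. With probability at least $1-\delta$, every required optimizer exists, $u_t\in\mathbb U$ and $y_t\in\mathbb Y$ for all $t\in\mathbb N$, and for all $T\ge2$,*
$$\sum_{t<T}\Big(\|y_t-v_t-y^{\rm r}_t\|-r^*(y^{\rm r}_t)\Big)_+\le c\Big(\nu T+T^{2/3}\sqrt{\log(T/\delta)}+n_T\log T\Big), \tag{21}$$
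*where $n_T$ is the number of reference changes before $T$. The constant $c$ does not depend on $\theta^*$, $\nu$, $\delta$, $T$ or the reference.*

*Proof.* We work on the event that Theorem 2 holds for all pairs $(I_j,2^{-j}\delta)$. Its probability is at least $1-\delta$.

*Feasibility and safety.* Suppose that the scheme has been well defined before time $t$, and that $t\le\tau$. By Theorem 2(a), $\mathcal C_{j(t)}$ contains $\theta^*$, and hence every model at distance zero from it. The requested mode therefore exists, is valid, and satisfies $r(\theta,y^{\rm r}_t)\le r^*(y^{\rm r}_t)$. The same holds for all modes requested earlier.

If a mode is active, then (18) is feasible for it, either by the test in Step 1 or by Lemma 3 with $\alpha'=\alpha$. Lemma 3 then gives $w_t\in\mathbb W$. If no mode is active, Lemma 4 gives the same conclusion, since $x_0(\theta_0)=0$. By induction, $\tau=\infty$.

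*Duration of a change of mode.* Let $t_1\le\infty$ be the first time with $\varepsilon_{j(t)}\le\sigma_0/2$. Since $\varepsilon_j$ is decreasing, all modes requested from $t_1$ onwards have $\alpha_{\mathsf m}\le1$. Call $t\ge t_1$ a *waiting time* if the requested mode is not active after Step 1. We claim that a run of consecutive waiting times starting at $t$ has length at most $c(1+j(t))$.

If no mode is active, this follows from Lemma 4. Otherwise, the active mode has $\alpha_{\mathsf m}\ge2^{-j(t)}$. By Lemma 3, Step 3 gives $\alpha_{s+1}\ge\min\{1,(1+\eta)\alpha_s\}$ during the run. So $\alpha=1$ is reached within $c(1+j(t))$ steps, after which the controller idles. By Lemma 4, the run ends within $N_0$ further steps, whichever mode is then requested.

*Learning.* Suppose that the amplitude applied at some $t\in I_j$ is not $\beta$. Then the active mode was activated before $I_j$, and all times from $8^j$ to $t$ are waiting times. Thus $t-8^j\le c(1+j)$. For all $j$ above a fixed threshold, the amplitude is therefore $\beta$ on the second half of $I_j$, and (11) gives
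$$\varepsilon_j\le c\Big(\nu+2^{-j}\sqrt{\log(8^j/\delta)}\Big).$$
We have $8^{j(t)}\le t+1\le16\cdot8^{j(t)}$. Enlarging $c$ to cover the finitely many remaining $j$, we obtain
$$\varepsilon_{j(t)}\le c\Big(\nu+(t+1)^{-1/3}\sqrt{\log(T/\delta)}\Big)\qquad\text{for }t<T. \tag{22}$$

*Tracking.* Since $y_t\in\mathbb Y$, each summand in (21) is at most $c$. For $t<t_1$, it is therefore at most $c\,\varepsilon_{j(t)}$.

Split the remaining times before $T$ into at most $n_T+c\log T$ intervals on which the requested mode $\mathsf m$ is constant. Each interval begins with at most $c\log T$ waiting times. Once $\mathsf m$ is active, say from time $t'$, it remains active throughout the interval. Lemma 3 and Step 2 then give $\alpha_{t+1}\le\max\{\alpha_{\mathsf m},(1-\eta)\alpha_t\}$, so that
$$\alpha_t\le\alpha_{\mathsf m}+(1-\eta)^{t-t'}.$$
By (20), the left side of (21) is consequently at most
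$$c\sum_{t<T}\varepsilon_{j(t)}+c\sum_{j:\,8^j<T}4^j+c\,(n_T+\log T)\log T.$$
The middle sum is at most $\frac43T^{2/3}$. Inserting (22) completes the proof. $\square$

**Remark 2.** The controller does not use $\Gamma$, $J$, $N$, $k$ or $M$, which enter only the analysis. Steps 1–4 require at most two linear programs. Computing $\mathcal C_j$, its diameter and the requested model is a global nonconvex task, needed $O(\log T)+n_T$ times. We claim no complexity bound for this task.

## 5 Examples

We give four analytical examples that delimit the results.

**An admissible class.** Fix any dimensions and any network architecture with analytic activations. Require $\|A_i\|\le\lambda$ and $\|A_i-L_iC\|\le\lambda$ for some $\lambda<1$, and restrict all parameters to a compact box. A large ball $\mathbb X$ is then invariant. Assumption 1 holds with $m=1$ if the first-layer weights acting on $x$ are small enough, while the weights acting on $(u,y)$ may be large. Assumption 3 holds with $K=0$. For a box template and small $\sigma$, the set $\{\|x\|\le1/2\}$ with zero vertex inputs is feasible in (17). Hence Theorem 3 applies for small $\sigma$ and $\nu$, even if the model has more states, vertices and neurons than the plant needs.

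**Parameter errors do not give the rate.** Consider the chain $x_i^+=\theta_ix_{i+1}$ for $i<q$, with $x_q^+=\theta_qu$ and $\hat y=x_1$. Let $\Theta=[-\frac12,\frac12]^q$ and $\theta^*=0$. The point $\theta=(s,\dots,s)$ is at distance $s$ from every exact parameter, whereas $D(\theta,\theta^*)=s^q$. A model with prediction error $n^{-1/2}$ can thus have parameter error $n^{-1/(2q)}$. This is why the analysis is carried out in $D$.

**Small perturbations have a polynomial cost.** Take scalar signals and state, with $C=1$, $A_i=L_i=0$ and $\mathcal N_i=iu$. Let $B_i=\vartheta(-1)^{n_p-i}\binom{n_p-1}{i-1}$ with $\vartheta\in[0,1]$. The prediction following an input $u$ is
$$\vartheta\,\frac{u\,e^u(e^u-1)^{n_p-1}}{\sum_{l=1}^{n_p}e^{lu}}.$$
With $u^{\rm c}_t=0$ and $\beta_t=\beta$, the models $\vartheta=0$ and $\vartheta=1$ differ by only $O(\beta^{n_p})$ on the data. Hence Lemma 2 requires $k\ge n_p$ for this class, and no exponent works for all architectures.

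**Smoothness is not enough.** In the same scalar setting, let $n_p=2$, $B_1=1$, $B_2=-1$ and $\mathcal N=(\vartheta\phi(u-\frac12),0)$. Here $\phi$ is a $C^\infty$ activation that vanishes exactly on $(-\infty,0]$. All these models agree for $|u|\le1/2$ and differ for larger positive inputs. Theorems 1 and 2 therefore fail if analyticity is replaced by infinite differentiability.

## 6 Conclusions

For compact analytic families of stable predictors, and under the noise model of Assumption 2, a small random perturbation certifies a nonlinear model on all admissible signals at the optimal rate, whether or not its parameters are identifiable (Theorem 2). For robustly stabilizable qLPV models with small noise and a safe initialization, this yields an output-feedback dual controller with high-probability guarantees on the plant itself (Theorem 3).

Several questions remain. The constants of Theorem 1 are not effective, and our estimator is a global least-squares fit rather than the extended Kalman filter used in [9]. The benchmark is the best tube of a fixed template, which may be more conservative than the best nonlinear controller. We also do not know whether the exponent $2/3$ in (21) is optimal.
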